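# Comparing Two Coefficients Alpha with Exact Size beyond Exchangeability and No Asymptotic Loss of Power

Claude

*Autonomous unpublished manuscript*

## Abstract

The studentized permutation test of Pauly, Umlauft and Ünlü for the equality of two Cronbach coefficients is exact if both groups have the same distribution. It is asymptotically exact for a fixed common number of items, comparable sample sizes and finite eighth moments. We construct a single randomized test that strengthens both guarantees. Its finite-sample size is exactly nominal for all normal populations with equal alpha, for all populations with equal alpha and a known score range, and for all populations that differ only in item means and scale. In the first two cases the covariance matrices are arbitrary, and the test lengths may differ and exceed the sample sizes. In the asymptotically distribution-free (ADF) model the test is asymptotically equivalent to the ADF test, for any sample size ratio and also for growing test lengths. With $2p$ moments and smaller sample size $n$, its level error is of order $n^{1-p/2}$, up to a factor that may diverge arbitrarily slowly. This bound is free of the dimension and of smoothness conditions. No one-sided test equivalent to the ADF test has a worst-case error of smaller order than $n^{1-p/2}$.

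## 1. Introduction

The reliability of a test score is the share of its variance that is not due to measurement error. Applied studies usually assess it by coefficient alpha (Guttman, 1945; Cronbach, 1951). For $k$ items with covariance matrix $\Sigma$, this is
$$
\alpha_C=\frac{k}{k-1}\Big(1-\frac{\operatorname{tr}\Sigma}{\mathbf 1'\Sigma\mathbf 1}\Big).
$$

For one sample, exact inference is classical under normality and compound symmetry (Feldt, 1965). Kistner & Muller (2004) found the distribution of the sample coefficient for normal data with general $\Sigma$, but it depends on that unknown matrix. Large-sample methods were given by van Zyl et al. (2000) for normal data and by Maydeu-Olivares et al. (2007) in the *asymptotically distribution-free* (ADF) model.

For two samples, Pauly et al. (2018) test $H_0:\alpha_{C,1}=\alpha_{C,2}$ by permuting the studentized ADF statistic. Their main result has two parts:

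- The test is exact if the two populations coincide.
- It is asymptotically exact under $H_0$ if the number of items is fixed and common to both groups, eighth moments exist, and the sample fractions converge at rate $n^{-1/2}$ to positive limits.

For unequal test lengths they give an asymptotically exact bootstrap test. The underlying theory of Chung & Romano (2013) rests on asymptotic linearity, so a mere reduction to fourth moments would add little. Fogarty (2021) showed that each layer of bootstrap prepivoting reduces the level error of a permutation test by a factor $n^{-1/2}$, provided that suitable Edgeworth expansions exist. In all of this work, exactness is tied to equal distributions. Yet groups of examinees commonly differ in their item means, and the long and short forms of a test never have the same distribution.

We construct one test that is exact on three much larger classes (Theorem 1), has the limiting power of the ADF test (Theorem 2), and has a nearly optimal level error under moment conditions (Theorem 3). The test is a bounded martingale, and it draws on several known ideas.

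- Adding a bounded unbiased estimator of zero to the level is the classical way to obtain similar tests (Wijsman, 1958; Linnik, 1968).
- Splitting samples into batches to remove unknown locations goes back to Box (1953) and Moses (1963).
- Rotation invariance of normal residuals underlies rotation tests (Langsrud, 2005).
- Betting so as to reproduce a Gaussian payoff is the game-theoretic proof of the central limit theorem (Shafer & Vovk, 2001).

The closest work in method concerns means. Finite-sample validity and efficiency for a bounded mean were combined by Romano & Wolf (2000). Following Voráček & Orabona (2025), Martinez-Taboada & Ramdas (2026) achieved this by betting. The preprint *Leave-One-Out Testing by Betting* obtains exact coverage with randomization, and Ramdas & Martinez-Taboada (2026) consider unbounded means. Our betting step belongs to this line of work.

The new ingredient is the quantity on which the bets are placed. Ordinary truncation of an unbiased estimator introduces bias. We construct a truncation that is bounded in every dimension and still has mean exactly zero under all three classes of null distributions, two of which allow unbounded responses.

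Section 2 introduces the model, Section 3 contains the test and the results, and Section 4 treats other coefficients. Section 5 concludes. The proofs are in the appendix.

## 2. Statistical Model

For $j=1,2$, let $X_{j1},\dots,X_{jn_j}$ be i.i.d. response vectors in $\mathbb R^{k_j}$, $k_j\ge2$, with unknown mean $\mu_j$. The groups are independent, and $n=\min(n_1,n_2)$. For $x\in\mathbb R^k$ define the nonnegative quadratic forms
$$
B(x)=\frac{(\mathbf 1'x)^2}{k},\qquad A(x)=\frac{\|x\|^2-B(x)}{k-1}.
$$
Let $a_j=\mathbb EA(X_{j1}-\mu_j)$ and $b_j=\mathbb EB(X_{j1}-\mu_j)$ be positive and finite. Then $\alpha_{C,j}=1-a_j/b_j$, which is the usual analysis of variance form of alpha. Put
$$
K_+=a_2b_1,\qquad K_-=a_1b_2,\qquad K=K_++K_-,\qquad \Delta=K_+-K_-=b_1b_2(\alpha_{C,1}-\alpha_{C,2}).
$$
Thus $H_0$ says that $\Delta=0$. Moment conditions will involve only the standardized scalars
$$
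U_j=A(X_{j1}-\mu_j)/a_j,\qquad V_j=B(X_{j1}-\mu_j)/b_j,\qquad \tau_j^2=\operatorname{var}(U_j-V_j).
$$

Let $\hat a_j=(n_j-1)^{-1}\sum_rA(X_{jr}-\bar X_j)$, define $\hat b_j$ likewise, and put $\hat\rho_j=\hat a_j/\hat b_j=1-\hat\alpha_{C,j}$. In this notation the statistic of Pauly et al. (2018) is
$$
T_n=\frac{\hat\rho_2-\hat\rho_1}{(\hat\rho_1^2\hat\tau_1^2/n_1+\hat\rho_2^2\hat\tau_2^2/n_2)^{1/2}},\qquad
\hat\tau_j^2=\frac1{n_j-1}\sum_r\Big(\frac{A(X_{jr}-\bar X_j)}{\hat a_j}-\frac{B(X_{jr}-\bar X_j)}{\hat b_j}\Big)^2,
$$
with $T_n=0$ if a denominator vanishes.

Fix a level $\alpha\in(0,1)$. The ADF test is $\varphi_n=g(T_n)$. Here $g(x)=1\{x>z_{1-\alpha}\}$ for the one-sided alternative $\alpha_{C,1}>\alpha_{C,2}$, and $g(x)=1\{|x|>z_{1-\alpha/2}\}$ for the two-sided alternative. Both cases are covered unless we say otherwise.

## 3. Proposed Testing Approach

### 3.1. Rotation Kernel

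Let $x=(x_1,\dots,x_5)$ be five response vectors. A *unit contrast* is a vector $u\in\mathbb R^5$ with $\sum u_r=0$ and $\|u\|=1$. For $C\in\{A,B\}$ write
$$
C_x=\sum_{r=1}^5C(x_r-\bar x),\qquad C_x(u)=C\Big(\sum_{r=1}^5u_rx_r\Big),\qquad C_x^\perp(u)=C_x-C_x(u).
$$
For five vectors $x$ from the first group, five vectors $y$ from the second, and $L>0$, define
$$
h_L(x,y)=\mathbb E_{u,v}\Big[\big\{A_y(v)B_x(u)-A_x(u)B_y(v)\big\}\,
1\big\{A_y^\perp(v)B_x^\perp(u)+A_x^\perp(u)B_y^\perp(v)\le L\big\}\Big],\tag{1}
$$
where $u$ and $v$ are independent, uniformly distributed unit contrasts.

In each group, one contrast is used to estimate $\Delta$, and the three orthogonal contrasts decide whether to truncate. For normal data these two parts are independent, so truncation only multiplies the mean by a nonnegative factor. The integrand is unbounded, but its average over the contrasts satisfies $|h_L|\le L$ (Lemma 1).

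### 3.2. Martingale Procedure

Choose an integer $m\ge5$ with $n\ge2m$, and a number $R\ge0$. For rating scales, $R$ is the length of the scale. If no range is known, take $R=0$. With $Z$ standard normal, set
$$
\ell=\sqrt n/m^2,\qquad L_0=4(k_1+k_2)R^4,\qquad F(t,x)=\mathbb E\,g(x+\sqrt{1-t}\,Z),\quad 0\le t<1.
$$
Subscripts on $F$ denote partial derivatives. The test is computed as follows.

1. Split group $j$ into $I=\lfloor n/m\rfloor$ batches of size $m_j=\lfloor n_j/I\rfloor$, discarding any remainder. Pair the batches across groups. Set aside $J_0=\lfloor\sqrt I\rfloor$ pairs as a pilot, and number the others $1,\dots,J$.

2. From the mean squares within each pair of batches, compute $D=\hat a_2\hat b_1-\hat a_1\hat b_2$ and $D^+=\hat a_2\hat b_1+\hat a_1\hat b_2$. Let $\hat w^2$ and $\hat K$ be the pilot averages of $D^2$ and $D^+$. If $\hat w=0$, put $\psi_n^\circ=\alpha$ and stop. Otherwise put
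$$L=\max(\ell\hat K,L_0),\qquad \eta=L/(\sqrt J\,\hat w).$$

3. Let $H_i$ be the average of $h_L(x,y)$ over all five-element subsets $x$ and $y$ of the two batches in pair $i$. Put $\xi_i=H_i/(\sqrt J\,\hat w)$, $S_0=0$ and $S_i=\xi_1+\dots+\xi_i$.

4. Put $W_0=\alpha$ and $W_i=W_{i-1}+\lambda_i\xi_i$, where $\lambda_i$ is the number closest to $F_x((i-1)/J,S_{i-1})$ subject to
$$|\lambda_i|\le\min(W_{i-1},1-W_{i-1})/\eta.\tag{2}$$

5. Reject with probability $\psi_n^\circ=W_J$.

Since $|\xi_i|\le\eta$, constraint (2) keeps every $W_i$ in $[0,1]$.

**Theorem 1 (finite-sample exactness).** *For all $m\ge5$ and $n_1,n_2\ge2m$, we have $\mathbb E\psi_n^\circ=\alpha$ in each of the following cases.*

*(a) $H_0$ holds and both groups are normal, with arbitrary means, covariance matrices and dimensions.*

*(b) $H_0$ holds and each item takes values in an interval of length at most $R$. The distributions and dimensions are otherwise arbitrary.*

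*(c) $X_{21}$ has the law of $c+\kappa OX_{11}$ for some vector $c$, some $\kappa\ne0$ and some orthogonal matrix $O$ with $O\mathbf 1=\mathbf 1$. No moments are required.*

*For populations of the types in (a) and (b), the one-sided test also satisfies $\mathbb E\psi_n^\circ\le\alpha$ if $\alpha_{C,1}\le\alpha_{C,2}$, and $\mathbb E\psi_n^\circ\ge\alpha$ if $\alpha_{C,1}\ge\alpha_{C,2}$.*

The user need not know which case applies. Equality of the two distributions is the special case $c=0$, $\kappa=1$, $O=\mathrm{Id}$ of (c).

For the power, consider any sequence of problems with $n\to\infty$, $m\to\infty$ and $m=O(\log n)$. The distributions, the test lengths and the ratio $n_1/n_2$ may all vary. We assume the following for $j=1,2$.

- **(A1)** The variables $(U_j+V_j)^2$ are uniformly integrable, and $m^2\,\mathbb E[(U_j+V_j)^2\,1\{U_j+V_j>n^{1/5}\}]\to0$.
- **(A2)** $\liminf\tau_j^2>0$.
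- **(A3)** $L_0/K=o(\sqrt n/m)$.

**Theorem 2 (asymptotic equivalence).** *Under (A1)–(A3), $\mathbb E|\psi_n^\circ-\varphi_n|\to0$, whether or not $H_0$ holds. Hence the two tests have the same limiting power, and $\mathbb E\psi_n^\circ\to\alpha$ under $H_0$.*

In particular, $\psi_n^\circ$ is asymptotically equivalent to the permutation and bootstrap tests whenever their critical values converge to the normal quantile.

Outside the classes of Theorem 1, the level error is controlled by moments alone. Let $\mathcal P(p,M)$ consist of all pairs of distributions that satisfy $H_0$ and $\mathbb EU_j^p,\ \mathbb EV_j^p\le M^p$ for $j=1,2$. This is a condition on moments of order $2p$ of the responses.

**Theorem 3 (level error).**

*(a) For all $p\ge2$, $k_1,k_2\ge2$, $m\ge5$ and $n_1,n_2\ge2m$,*
$$
\sup_{\mathcal P(p,M)}|\mathbb E\psi_n^\circ-\alpha|\le(50M^2m^2)^p\,n^{1-p/2}+n\exp\{-J_0/(20M^4)\}.
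$$

*(b) Fix $k_1,k_2\ge2$. There is a null pair $P_0$ with bounded items for which the following holds. If tests $\tilde\varphi_n$ satisfy $\tilde\varphi_n-1\{T_n>z_{1-\alpha}\}\to0$ in probability under $P_0$, then for every $p>2$*
$$
\liminf_{n\to\infty}\ n^{p/2-1}\sup_{\mathcal P(p,3)}|\mathbb E\tilde\varphi_n-\alpha|>0 .
$$

For $m=O(\log n)$, the second term in (a) decays faster than any power of $n$. Since $m$ may diverge arbitrarily slowly, the one-sided test attains the optimal order up to an arbitrarily slowly diverging factor. It does so for all $p>2$ at once.

Under the eighth moments assumed by Pauly et al. (2018), the error is $O(m^8/n)$. With moments of all orders it is smaller than every power of $n$, also for discrete responses.

### 3.3. Remarks on the Assumptions and Extensions

**On the assumptions.** For fixed populations and fixed $R$, (A1)–(A3) hold if the ADF variances are positive and a moment of order greater than four exists. Fourth moments suffice if $m$ grows slowly enough. For normal data, (A1) holds in all dimensions, because $U_j$ and $V_j$ are convex combinations of $\chi_1^2$ variables. Condition (A3) is automatic if $R=0$. For fixed $R>0$ it holds for all test lengths if $a_j$ and $b_j/k_j$ stay away from zero. The latter quantity is the variance of the mean item score.

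**Computation and randomization.** In case (b) of Theorem 1 the truncation never acts, so $H_i=D_i$ and no integration is needed. By Theorem 2, $\mathbb E[\psi_n^\circ(1-\psi_n^\circ)]\to0$, so the randomization is asymptotically immaterial. Dependence on the order of the examinees can be removed by averaging $\psi_n^\circ$ over all permutations within groups. This leaves the power function unchanged and cannot increase $\mathbb E|\psi_n^\circ-\varphi_n|$.

**Confidence sets.** To test $(1-\alpha_{C,1})/(1-\alpha_{C,2})=\vartheta$, replace $A$ by $\vartheta A$ in the second group and $L_0$ by $\max(1,\vartheta)L_0$. Inverting these tests gives a randomized confidence set with coverage exactly $1-\alpha$ for populations of types (a) and (b).

**Paired designs.** Suppose that each examinee completes both forms, and let $m\ge10$. In step 3, average only over disjoint sets of five examinees within a batch. The two arguments of $h_L$ are then independent. Theorem 1 therefore holds with the same proof, and its conditions refer only to the two marginal distributions.

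## 4. Other Reliability Functionals

The construction applies to every coefficient of the form $1-\mathbb EA(X-\mu)/\mathbb EB(X-\mu)$ with nonnegative quadratic forms $A$ and $B$. Take $B(x)=(\mathbf 1'x)^2$. Then $A(x)=\|x\|^2$ gives Guttman's $\lambda_1$, and the squared difference of two half-test totals gives the split-half coefficient.

Theorems 1, 2 and 3(a) carry over with two adjustments. The constant $L_0$ must bound $A_yB_x+A_xB_y$ on the known score range, and the matrix $O$ in Theorem 1(c) must preserve both forms. Their proofs use no other special property of alpha.

## 5. Conclusion

Exact comparison of two coefficients alpha does not require exchangeable groups. One test is exact on the whole normal null hypothesis, on the whole null hypothesis for rating scales, and on the nonparametric location-scale model. It keeps the ADF validity and the limiting power of the studentized permutation test.

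The statements about the level are nonasymptotic, but those about power are not. We report no simulations, and convergence in Theorem 2 may be slow, so we claim no power advantage in small samples. We have not removed the factor $m^{2p}$ from Theorem 3(a), and our lower bound covers only one-sided tests.

## Appendix A. Mathematical Appendix

### The Kernel

Put
$$
Q=A_yB_x+A_xB_y,\qquad h_\infty=(A_yB_x-A_xB_y)/16 .
$$
For fixed $L$, let $\gamma(L)$ be the mean of $h_L$ when $x$ and $y$ are independent samples of size five from the two populations.

A sample mean square is the average of $C(x_r-x_s)/2$ over all pairs. Hence $D$ and $D^+$ are the averages of $h_\infty$ and $Q/16$ over all five-element subsets of the two batches. Also $\mathbb Eh_\infty=\mathbb ED=\Delta$ and $\mathbb ED^+=K$.

**Lemma 1.** *For every $L>0$ the following statements hold.*

*(i) $|h_L|\le L$ and $|h_L-h_\infty|\le(Q/16)\,1\{Q>L\}$.*

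*(ii) For normal populations, $\gamma(L)=c_L\Delta$ with some $c_L\in[0,1]$ depending on the populations.*

*(iii) If all items have range at most $R$ and $L\ge L_0$, then $h_L=h_\infty$ and $\gamma(L)=\Delta$.*

*(iv) In case (c) of Theorem 1, $\gamma(L)=0$.*

*Proof.* (i) The map $u\mapsto C_x(u)$ is a nonnegative quadratic form on the four-dimensional space of contrasts, and its trace is $C_x$. If $C_x>0$, then in suitable orthonormal coordinates
$$
C_x(u)=C_x\sum_{i=1}^4\pi_iu_i^2,\qquad \pi_i\ge0,\quad\sum_i\pi_i=1 .
$$
In particular, $0\le C_x^\perp(u)\le C_x$ and $\mathbb E_uC_x(u)=C_x/4$. By convexity of $t\mapsto t/(1-t)$,
$$
\mathbb E_u\frac{C_x(u)}{C_x^\perp(u)}\le\mathbb E\frac{u_1^2}{1-u_1^2}=\mathbb E\chi_1^2\cdot\mathbb E\frac1{\chi_3^2}=1 .
$$

The indicator in (1) is at most $L/\{A_y^\perp(v)B_x^\perp(u)\}$. By independence of $u$ and $v$, the first product in (1) therefore contributes a number in $[0,L]$. This also holds if $A_yB_x=0$, when the contribution is zero. The same argument applies to the second product, so $|h_L|\le L$.

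Without the indicator, (1) equals $h_\infty$. The indicator is identically one if $Q\le L$, and the sum of the two products has mean $Q/16$ over $(u,v)$. This gives the second bound.

(ii) Fix $u$ and extend it to an orthonormal basis of the contrasts. The four corresponding linear combinations of $x_1,\dots,x_5$ are independent centered normal vectors, each with the covariance matrix of the first group. The pair $(A_x(u),B_x(u))$ depends on the first combination and has mean $(a_1,b_1)$. The pair $(A_x^\perp(u),B_x^\perp(u))$ depends on the other three, and its law does not depend on $u$. The same holds for $y$ and $v$.

Thus, for fixed $(u,v)$, the two factors in (1) are independent. The first has mean $\Delta$, and the second has a mean $c_L$ that is free of $(u,v)$. Fubini's theorem gives the claim.

(iii) In dimension $k$ we have $\sum_r\|x_r-\bar x\|^2\le5kR^2/4$. Hence $A_x\le5R^2/2$ and $B_x\le5kR^2/4$, so $Q\le\frac{25}8(k_1+k_2)R^4\le L_0$. Now apply (i).

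(iv) The matrix $O$ preserves $A$ and $B$, and contrasts remove the shift. So $h_L(x,y)$ has the law of $\kappa^2h_{L/\kappa^2}(x,\tilde x)$, where $\tilde x$ is an independent copy of $x$. This function is bounded and changes sign when $x$ and $\tilde x$ are interchanged. Its mean is therefore zero. ∎

### Exactness and Level Error

*Proof of Theorem 1.* Given the pilot, $L$ is fixed and the $H_i$ are i.i.d. with mean $\gamma(L)$. The coefficient $\lambda_i$ is determined by the pilot and the earlier batches. Since $\xi_i=\eta H_i/L$,
$$
\mathbb E\psi_n^\circ-\alpha=\sum_{i=1}^J\mathbb E\Big[\lambda_i\eta\,\frac{\gamma(L)}L\,;\ \hat w>0\Big],\qquad|\lambda_i\eta|\le\tfrac12 .\tag{3}
$$
By Lemma 1, $\gamma(L)=0$ in all three cases. For the one-sided test, $F_x>0$ and hence $\lambda_i\ge0$. The two inequalities then follow from Lemma 1(ii) and (iii). ∎

*Proof of Theorem 3(a).* We have $C_x\le\sum_rC(x_r-\mu_1)$, and similarly for $y$. Minkowski's inequality and independence give $\|Q\|_p\le25KM^2$. Under $H_0$, Lemma 1(i) yields
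$$
|\gamma(L)|/L\le\min\{1,(25KM^2/L)^p\}.
$$
If $\hat K\ge K/2$, then $L\ge\ell K/2$, and this bound is at most $(50M^2m^2)^pn^{-p/2}$.

Next, $D^+\ge0$ has mean $K$, and its second moment $s^2$ is at most $(25KM^2/16)^2$. For $t>0$ we have $\mathbb Ee^{-tD^+}\le\exp(-tK+t^2s^2/2)$. Markov's inequality with $t=K/(2s^2)$ gives
$$
\mathbb P(\hat K<K/2)\le\exp\{-J_0K^2/(8s^2)\}\le\exp\{-J_0/(20M^4)\}.
$$
Insert both bounds into (3) and use $J\le n$. ∎

### The Martingale

**Lemma 2.** *Let $J\to\infty$. For each $J$, let $\xi_1,\dots,\xi_J$ be i.i.d. with $|\xi_i|\le\eta$, where $\eta\to0$ is nonrandom. Suppose that $J\,\mathbb E\xi_1^2\to1$ and $J\,\mathbb E\xi_1\to d\in[-\infty,\infty]$. Then the process of step 4 satisfies $\mathbb E|W_J-g(S_J)|\to0$.*

*Proof.* The function $F$ is smooth on $[0,1)\times\mathbb R$ and satisfies
$$
0<F<1,\qquad F(0,0)=\alpha,\qquad F_t=-\tfrac12F_{xx},\qquad|F_x(t,x)|\le(1-t)^{-1/2}.
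$$

*Step 1: $W$ follows $F$.* Fix $\delta\in(0,1)$ and $y>0$. Let $\nu$ be the minimum of $\lfloor(1-\delta)J\rfloor$ and the first $i$ with $|S_i|\ge y$. For $\eta\le1$ and $i\le\nu$, the points $(i/J,S_i)$ lie in $[0,1-\delta]\times[-y-1,y+1]$. On this rectangle the derivatives of $F$ are bounded, and $c\le F\le1-c$ for some $c>0$.

By Taylor's theorem, for $i\le\nu$,
$$
F\big(\tfrac iJ,S_i\big)-F\big(\tfrac{i-1}J,S_{i-1}\big)=F_x\xi_i+\tfrac12F_{xx}\big(\xi_i^2-\tfrac1J\big)+O\big(\eta\xi_i^2+\eta/J+J^{-2}\big),
$$
with the derivatives evaluated at $((i-1)/J,S_{i-1})$. The absolute remainders have total expectation $o(1)$. The stopped martingale with increments $F_{xx}(\xi_i^2-\mathbb E\xi_1^2)$ has second moment $O(J\mathbb E\xi_1^4)=O(\eta^2)$. Also $J|\mathbb E\xi_1^2-1/J|\to0$. Doob's inequality now gives
$$
\max_{l\le\nu}\Big|\alpha+\sum_{i\le l}F_x\xi_i-F(l/J,S_l)\Big|\to0\quad\text{in probability.}
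$$

If this maximum is below $c/2$ and $\eta\le c\sqrt\delta/2$, induction on $i$ shows that $F_x$ satisfies (2). Hence $\lambda_i=F_x$ for all $i\le\nu$. It follows that
$$
\mathbb E|W_\nu-F(\nu/J,S_\nu)|\to0.\tag{4}
$$

*Step 2: finite $d$.* By Kolmogorov's inequality, $\max_i|S_i|$ is bounded in probability. As $y$ is arbitrary, (4) also holds with $\nu$ replaced by $l=\lfloor(1-\delta)J\rfloor$.

Let $\chi=1\{W_l>1/2\}$. Then $|W_J-\chi|$ equals $W_J$ if $\chi=0$, and $1-W_J$ if $\chi=1$. Conditioning at time $l$ gives
$$
\mathbb E|W_J-\chi|\le\mathbb E|W_l-\chi|+|\mathbb E\xi_1|\sum_{i>l}\big(1-\tfrac{i-1}J\big)^{-1/2}\le\mathbb E|W_l-\chi|+2|d|\sqrt\delta+o(1).
$$
Since $\chi$ is a point of $\{0,1\}$ nearest to $W_l$, we have $|W_l-\chi|\le|W_l-g(S_J)|$ and $|\chi-g(S_J)|\le2|W_l-g(S_J)|$.

By Lindeberg's theorem, $(S_l,S_J)$ converges in law to $(\beta_{1-\delta},\beta_1)$, where $\beta$ is a Brownian motion with drift $d$. Therefore
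$$
\limsup\mathbb E|W_J-g(S_J)|\le3\,\mathbb E|F(1-\delta,\beta_{1-\delta})-g(\beta_1)|+2|d|\sqrt\delta .
$$
The right side tends to zero with $\delta$, because $g$ is almost surely continuous at $\beta_1$.

*Step 3: infinite $d$.* Take $\delta=1/2$, and let $G\in\{0,1\}$ be the limit of $g(x)$ as $x\to d$. The event
$$
\mathcal E=\{\max_i|S_i-i\mathbb E\xi_1|<y/2\}
$$
has $\mathbb P(\mathcal E^c)\le(4+o(1))/y^2$. For large $J$, on $\mathcal E$ we have $|S_\nu|\ge y$, and every $S_i$ with $i\ge\nu$ has the sign of $d$.

If $x$ has the sign of $d$, then $F_x(t,x)\mathbb E\xi_1$ is nonnegative when $G=1$ and nonpositive when $G=0$. Indeed, $F_x$ is positive in the one-sided case and has the sign of $x$ in the two-sided case. Constraint (2) does not reverse signs. So $|W_i-G|$ is a supermartingale from time $\nu$ until $S_i$ first fails to have the sign of $d$.

Optional stopping and (4) give
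$$
\mathbb E|W_J-G|\le\mathbb E|W_\nu-G|+\mathbb P(\mathcal E^c)\le\sup_{t\le1/2,\ x\operatorname{sgn}d\ge y}|F(t,x)-G|+\frac8{y^2}+o(1).
$$
Let $y\to\infty$. Since $g(S_J)\to G$ in probability, the claim follows. ∎

### ADF Asymptotics

This subsection uses only (A2) and the uniform integrability in (A1).

Take $q\ge2$ observations from group $j$, and let $Y_r$ be their deviations from $\mu_j$. Write $A(\cdot,\cdot)$ for the symmetric bilinear form of $A$, and let bars denote averages over these observations. Their mean square satisfies
$$
\frac{\hat a_j}{a_j}=\bar U_j-\frac1{a_j\,q(q-1)}\sum_{r\ne s}A(Y_r,Y_s).\tag{5}
$$
The terms of the sum are centered, and they are uncorrelated for distinct unordered pairs. Since $A(Y_r,Y_s)^2\le A(Y_r)A(Y_s)$, the last term of (5) has $L^2$ norm at most $2/q$. The same holds for $\hat b_j$ and $\bar V_j$.

Now take $q=n_j$, and write $E_j=\bar U_j-\bar V_j$ for the full sample. By (5),
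$$
\hat\rho_j=(a_j/b_j)\{1+E_j+O_P(1/n)\}.
$$
Moreover,
$$
|A(Y_r-\bar Y)-A(Y_r)|\le2\{A(Y_r)A(\bar Y)\}^{1/2}+A(\bar Y),\qquad\mathbb EA(\bar Y)=a_j/n_j .
$$
Hence the average over $r$ of $\{A(Y_r-\bar Y)-A(Y_r)\}^2/a_j^2$ is $o_P(1)$, and likewise for $B$. The weak law for uniformly integrable arrays gives $\hat\tau_j^2/\tau_j^2\to1$ in probability.

Multiplying the numerator and denominator of $T_n$ by $b_1b_2$, we obtain
$$
T_n=\frac{\Delta+K_+E_2-K_-E_1+O_P(K/n)}{(K_-^2\tau_1^2/n_1+K_+^2\tau_2^2/n_2)^{1/2}\{1+o_P(1)\}}.\tag{6}
$$

### Asymptotic Equivalence

*Proof of Theorem 2.* We may pass to subsequences, so assume that $\Delta/K$ converges. The construction gives
$$
m\le\min(m_1,m_2)\le2m,\qquad J_0\to\infty,\qquad Jm_j/n_j\to1 .
$$

*Step 1: one pair of batches.* Apply (5) with $q=m_j$. By independence of the groups, $D=\Delta+\Lambda+e$, where $\mathbb Ee=0$, $\|e\|_2=O(K/m)$ and
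$$
\Lambda=\frac K2\{(\bar U_2-\bar V_2)-(\bar U_1-\bar V_1)\}+\frac\Delta2(\bar U_1+\bar V_1+\bar U_2+\bar V_2-4).\tag{7}
$$
If $\Delta/K\to0$, then (A2) gives
$$
\operatorname{var}D=\frac{K^2}4\Big(\frac{\tau_1^2}{m_1}+\frac{\tau_2^2}{m_2}\Big)\{1+o(1)\}.\tag{8}
$$
Otherwise $|\Delta|/K$ stays away from zero. In both cases $w^2=\mathbb ED^2$ eventually satisfies
$$
w\ge cK/\sqrt m\quad\text{for some }c>0.\tag{9}
$$

The variables $D^2/w^2$ are uniformly integrable. To see this, split $U_j$ and $V_j$ into their parts below and above a fixed level, and center both parts. This writes $\sqrt m\Lambda/K$ as a sum of two variables. The first has bounded fourth moment. By (A1), the second has uniformly small $L^2$ norm when the level is large. Hence $m\Lambda^2/K^2$ is uniformly integrable. The claim follows from (9), $|\Delta|\le w$ and $\|e\|_2/w\to0$.

Consequently $\hat w/w\to1$ in probability. Chebyshev's inequality gives $\hat K/K\to1$ in probability. Choose pilot events $\Omega_n$, with probability tending to one, on which $\hat w/w\to1$ uniformly and $K/2\le\hat K\le2K$. On these events $L\ge\ell K/2$. By (9) and (A3), we also have on them
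$$
\eta=O\Big(\frac{m(\ell K+L_0)}{\sqrt n\,K}\Big)\to0 .
$$

*Step 2: the truncation is negligible.* We have $Q/K\le G_1G_2$, where $G_j$ is a sum of five independent copies of $U_j+V_j$. If all ten copies are at most $n^{1/5}$, then $G_1G_2\le25n^{2/5}\le\ell/2$ for large $n$. A union bound, independence and (A1) yield
$$
\mathbb E[Q^2\,1\{Q>\ell K/2\}]=o(K^2/m^2).
$$
Dividing by $\ell K/2$ gives
$$
\mathbb E[Q\,1\{Q>\ell K/2\}]=o(K/\sqrt n).
$$

The difference $H_i-D_i$ is an average of copies of $h_L-h_\infty$. By Lemma 1(i), conditionally on the pilot and uniformly on $\Omega_n$,
$$
\|H_i-D_i\|_2=o(K/m),\qquad\gamma(L)-\Delta=o(K/\sqrt n).\tag{10}
$$

Pass to a further subsequence along which $d_n=\sqrt J\Delta/w\to d\in[-\infty,\infty]$. By (9) and (10), the conditional moments satisfy $J\mathbb E\xi_1^2\to1$ and $J\mathbb E\xi_1\to d$. Lemma 2 therefore applies along every sequence of pilot outcomes in $\Omega_n$, and so
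$$
\mathbb E|\psi_n^\circ-g(S_J)|\to0 .\tag{11}
$$
By (9) and (10), the conditional mean and variance of $\sum_i(H_i-D_i)/(\sqrt J\,\hat w)$ also tend to zero. Thus
$$
S_J=\frac1{\sqrt J\,\hat w}\sum_{i=1}^JD_i+o_P(1).\tag{12}
$$

*Step 3: comparison with $T_n$.* Suppose first that $d$ is finite. Then $\Delta^2=O(w^2/J)$, so $w^2\sim\operatorname{var}D=O(K^2/m)$ and $\Delta/K=O(n^{-1/2})$. Put $s_n^2=\tau_1^2/n_1+\tau_2^2/n_2$, which is of exact order $1/n$. By (8), $w/\sqrt J\sim Ks_n/2$.

Average the decomposition $D=\Delta+\Lambda+e$ over the $J$ pairs of batches.

- The remainders $e$ contribute $O_P(K/\sqrt{mn})$.
- The second term of (7) contributes $O_P(K/n)$.
- The $J$ batches contain a fraction $1-o(1)$ of group $j$, so their average of $U_j-V_j$ is $E_j+o_P(n^{-1/2})$.

By (12) and (6), both $S_J$ and $T_n$ therefore equal
$$
\frac{2\Delta/K+E_2-E_1}{s_n}+o_P(1).
$$
By Lindeberg's theorem this converges in law to $N(d,1)$. Hence $g(S_J)-g(T_n)\to0$ in probability. Under $H_0$ we have $d=0$, so $\mathbb E\varphi_n\to\alpha$.

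Suppose now that $d$ is infinite. Then $S_J\to d$ in probability, since on $\Omega_n$ its conditional mean tends to $d$ and its conditional variance is bounded. By (9), $\sqrt n|\Delta|/K\to\infty$. So the numerator in (6) is $\Delta\{1+o_P(1)\}$, while the denominator is $O_P(K/\sqrt n)$. Thus $T_n\to d$ in probability, and again $g(S_J)-g(T_n)\to0$.

In both cases (11) completes the proof. ∎

### Lower Bound

*Proof of Theorem 3(b).* The argument is a quantitative form of the contamination argument of Bahadur & Savage (1956).

In dimension $k$, choose $f\perp\mathbf 1$ with $\|f\|^2=k-1$, and let
$$
X=2\zeta k^{-1/2}\mathbf 1+Yf .
$$
Here $\zeta$ is a uniform random sign and $Y$ is an independent symmetric variable. Then $\mathbb EX=0$, $B(X)=4$ and $A(X)=Y^2$.

Under $P_0$, let $Y^2$ be Bernoulli$(1/2)$ in both groups. Then $V_j=1$, $U_j$ is uniform on $\{0,2\}$, and $\tau_j=1$. Both coefficients equal $7/8$, and $P_0\in\mathcal P(p,3)$.

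Let $\phi$ be the standard normal density at $z_{1-\alpha}$, and put
$$
t=\frac{2\sqrt n}{\phi},\qquad\varepsilon=t^{-p},\qquad\theta=\frac{\varepsilon(t-1/2)}{1-\varepsilon}.
$$
Since $p>2$, we have $n\theta^2\to0$. We change the law of one group of size $n$ in two steps.

- Under $P_1$, its $Y^2$ is Bernoulli$(1/2-\theta)$.
- Under $P_2$, its $Y^2$ is drawn as under $P_1$ with probability $1-\varepsilon$, and equals $t$ otherwise.

Under $P_2$ this group has $\mathbb EY^2=1/2$ and $\mathbb EU^p\le2^p(1/2+\varepsilon t^p)\le3^p$. Hence $P_2\in\mathcal P(p,3)$. Writing $\mathbb E_i$ for expectation under $P_i$, a coupling of the two samples gives
$$
|\mathbb E_2\tilde\varphi_n-\mathbb E_1\tilde\varphi_n|\le n\varepsilon.\tag{13}
$$

Let $\epsilon_r=2Y_r^2-1$ in the modified group, and put $Z_n=n^{-1/2}\sum_r\epsilon_r$. Under $P_0$ the $\epsilon_r$ are independent uniform signs. The likelihood ratio of $P_1$ to $P_0$ is $\Pi=\prod_r(1-2\theta\epsilon_r)$. By orthogonality of products of signs,
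$$
\mathbb E_0(\Pi-1+2\theta\sqrt nZ_n)^2=(1+4\theta^2)^n-1-4n\theta^2=O(n^2\theta^4).
$$
It follows that
$$
\mathbb E_1\tilde\varphi_n-\mathbb E_0\tilde\varphi_n=-2\theta\sqrt n\,\{\mathbb E_0(\tilde\varphi_nZ_n)+o(1)\}.\tag{14}
$$

By (6), under $P_0$,
$$
T_n=\frac{E_2-E_1}{(1/n_1+1/n_2)^{1/2}}+o_P(1).
$$
Every subsequential limit of $(T_n,Z_n)$ is therefore bivariate normal with standard marginals and a correlation of absolute value at least $2^{-1/2}$. For such a pair $(T,Z)$ with correlation $\varrho$, we have $\mathbb E[Z\,1\{T>z_{1-\alpha}\}]=\varrho\phi$. Since $\mathbb E_0Z_n^2=1$, the assumption on $\tilde\varphi_n$ implies
$$
\liminf|\mathbb E_0(\tilde\varphi_nZ_n)|\ge\phi/\sqrt2 .
$$

As $\theta\sqrt n\sim2n\varepsilon/\phi$, equations (13) and (14) give
$$
|\mathbb E_2\tilde\varphi_n-\mathbb E_0\tilde\varphi_n|\ge(2\sqrt2-1+o(1))\,n\varepsilon .
$$
For large $n$, the level error at one of the null pairs $P_0$ and $P_2$ is thus at least
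$$
n\varepsilon/2=\tfrac12(\phi/2)^p\,n^{1-p/2}.\qquad∎
$$
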